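# The Largest Error Exponent of Social Learning under Arithmetic and Power-Mean Pooling

Claude

*Autonomous unpublished manuscript*

***Abstract*—In social learning, networked agents identify an unknown state by alternating Bayesian updates with the pooling of their neighbors' beliefs. Under geometric pooling, a good combination policy makes the error exponent grow linearly with the number of agents. We study error exponent maximization for every power mean of order $0<\alpha\le1$, including the arithmetic rule $\alpha=1$. We bound the exponent of any policy in terms of its Perron vector and its entropy rate, and we construct near-optimal policies on rings and de Bruijn graphs. This determines the largest exponent over all networks of any size with at most $d$ neighbors per agent. The result is exact for the arithmetic rule, for two hypotheses, for Gaussian models, and for all models once $d$ exceeds an explicit threshold. Under the arithmetic rule, no network outperforms one Bayesian observer reading one sensor at a time. For $\alpha<1$ and weak Gaussian signals, the optimum is $\frac{1-\alpha}{\alpha}\log d$, independently of the signal strength. We also show that the usual reduction of many hypotheses to binary tests can fail by an unbounded factor.**

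***Index Terms*—social learning, combination policy, error exponent, arithmetic pooling, products of random matrices.**

## I. Introduction

Social learning (SL) describes a group of agents who observe private data streams and try to identify the hypothesis that generates them. Each agent updates a belief vector by Bayes' rule and then pools it with those of its neighbors. The two standard pooling rules are the arithmetic rule [1], [2] and the geometric rule [3], [4]. They are the endpoints $\alpha=1$ and $\alpha\to0$ of the power means of order $\alpha\in(0,1]$, also known as CES or Hölder rules [5]–[7]. All these rules learn the truth, and the *convergence rate* of their beliefs has been studied in detail [3], [4], [7]–[9].

The convergence rate does not determine the *probability of error* [10], [11]. For the geometric rule, that probability is now well understood. Its exponent depends on the combination policy only through the Perron vector [12], [13], and the subexponential terms are treated in [11], [13], [14]. Hu, Kayaalp, and Sayed [10] asked how fast the error probability of non-adaptive SL rules decays, and which policy makes it decay fastest. For the geometric rule, they bounded the exponent by the *sum* of the individual exponents and gave conditions for a policy to reach this bound. We are not aware of corresponding results for the arithmetic rule or for the intermediate rules. Does the gain from cooperation survive under these rules? Which features of the policy control it? What is the best that any network can do?

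In this work, we answer these questions for heterogeneous agents and any finite number of hypotheses. The exponent obeys a bound that involves the Perron vector and the *entropy rate* of the policy, but not the number of agents (Theorem 2). The two terms of this bound are approached by rings and by de Bruijn networks (Theorem 3). Together, these results give the optimal exponent over all networks of degree at most $d$ (Theorem 4). A gap between the bounds can remain only for non-Gaussian problems with three or more hypotheses, small $d$, and intermediate $\alpha$.

For the arithmetic rule and two hypotheses, the optimum is the *maximum* of the individual exponents rather than their sum. For $K$ identical Gaussian agents, two hypotheses, and unrestricted degree, the best exponent is linear in $K$ under the geometric rule, asymptotic to $\frac{1-\alpha}{\alpha}\log K$ for $0<\alpha<1$, and constant for $\alpha=1$. Ceilings on the speed of learning are known for agents who observe only each other's discrete actions [15]–[17]. Here the agents exchange entire belief vectors, and the ceiling is caused by the pooling rule.

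Some of our tools have precedents. The linearization of the arithmetic rule by a product of random matrices was used for the convergence rate in [8], [9], and [9] also uses the supermultiplicativity of its diagonal entries. The submartingale formed by the log-beliefs in the truth appears in the consistency proofs of [1], [5]. Moments and large deviations of matrix products are classical [18], [19]. Our estimate on trees is a variant of the moment criterion for multiplicative cascades [20], and comparisons with trees are standard for directed polymers [21]. De Bruijn graphs were proposed for consensus in [22]. The main difficulty lies elsewhere: errors occur far from the truth, where the linearization is invalid. With three hypotheses it can give the wrong exponent by an arbitrarily large factor (Proposition 1). Both the upper bound and the construction therefore require an analysis of the nonlinear dynamics.

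Notation: For a nonnegative vector or matrix, $\|\cdot\|$ is the sum of the entries, and inequalities are entrywise. The all-ones vector is $\mathbb 1$, and $\rho(\cdot)$ is the spectral radius. The letter $B$ denotes a positive constant that may change from line to line.

## II. Problem Formulation

### A. Observation Models

There are $K$ agents and $M$ hypotheses $\theta_1,\dots,\theta_M$, of which $\theta_1$ is true. At time $i\ge1$, agent $k$ observes $\xi_{k,i}\sim L_k(\cdot|\theta_1)$. The observations are independent across agents and time, and $\mathcal F_i$ is the $\sigma$-field they generate up to time $i$. The likelihoods $L_k(\cdot|\theta)$ of each agent share the same support. Define

$$r_{k,i}(\theta)\triangleq\frac{L_k(\xi_{k,i}|\theta)}{L_k(\xi_{k,i}|\theta_1)},\qquad c_{k,\theta}(t)\triangleq-\log\mathbb E\,r_{k,i}(\theta)^t. \tag{1}$$

Agent $k$ is *informative* for $\theta$ if $r_{k,i}(\theta)$ is not almost surely equal to 1.

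**Assumption 1.** *Every $\theta\ne\theta_1$ has an informative agent.* □

**Assumption 2.** *Each $c_{k,\theta}$ is finite on $\mathbb R$.* □

The function $c_{k,\theta}$ is concave and vanishes at 0 and 1. Its maximum $\Phi_k(\theta)$ is the exponent that agent $k$ attains alone against $\theta$. For an informative agent, the maximizer $t_k(\theta)$ lies in $(0,1)$. It is the negative of the critical parameter in [10].

### B. Social Learning Rule

Fix $\alpha\in(0,1]$. The adaptation and combination steps are

$$\psi_{k,i}(\theta)=\frac{\mu_{k,i-1}(\theta)\,r_{k,i}(\theta)}{m_{k,i}},\qquad \mu_{k,i}(\theta)=\frac1{N_{k,i}}\Big(\sum_{\ell\in\mathcal N_k}a_{\ell k}\,\psi_{\ell,i}(\theta)^\alpha\Big)^{1/\alpha}, \tag{2}$$

where $m_{k,i}$ and $N_{k,i}$ normalize the two vectors. The first step is Bayes' rule, since the denominator in (1) cancels. The *combination policy* $A=[a_{\ell k}]$ is left-stochastic, $\mathcal N_k\triangleq\{\ell:a_{\ell k}>0\}$, and $a_{\min}$ is the smallest positive weight.

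Given $\mathcal F_{i-1}$, the variables $m_{k,i}$ are independent with mean 1. Also $a_{\min}^{1/\alpha}\le N_{k,i}\le1$, where the upper bound is the power mean inequality. If $\alpha<1$, then $N_{k,i}=1$ only when all the pooled vectors coincide.

**Assumption 3.** *The matrix $A$ is irreducible. The initial beliefs are deterministic and positive.* □

Unlike [10], we do not require a self-loop, so periodic policies are allowed. The Perron vector $\pi$ is the probability vector with $A\pi=\pi$. The *entropy rate* of the policy is

$$H(A)\triangleq-\sum_k\pi_k\sum_{\ell\in\mathcal N_k}a_{\ell k}\log a_{\ell k}\;\le\;\max_k\log|\mathcal N_k|. \tag{3}$$

### C. Decision Making Rule

Each agent selects the hypothesis in which it has the largest belief. The probability of error and the error exponent are

$$p_{k,i}\triangleq\mathbb P\big(\exists\,\theta\ne\theta_1:\mu_{k,i}(\theta)\ge\mu_{k,i}(\theta_1)\big),\qquad \Phi(A)\triangleq\min_k\liminf_{i\to\infty}-\frac1i\log p_{k,i}. \tag{4}$$

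A *type* is a family of likelihoods. Fix a finite set $\mathcal T$ of types satisfying Assumptions 1 and 2, and an integer $d\ge2$. The designer may use any number of agents of each type and any directed graph, subject to Assumptions 1 and 3. We seek

$$\Phi^\star(d)\triangleq\sup\big\{\Phi(A):\ K\ge1,\ \text{all types in }\mathcal T,\ |\mathcal N_k|\le d\text{ for all }k\big\}. \tag{5}$$

All our bounds on this quantity hold for every choice of initial beliefs.

## III. Main Results

### A. The Linearized Dynamics

From now on, $\theta$ and $\theta'$ denote wrong hypotheses. Let $y_{k,i}(\theta)\triangleq(\mu_{k,i}(\theta)/\mu_{k,i}(\theta_1))^\alpha$, and let $y_i(\theta)$ be the vector with these entries. By (2),

$$y_{k,i}(\theta)=\sum_\ell a_{\ell k}\,g_{\ell k,i}\,r_{\ell,i}(\theta)^\alpha y_{\ell,i-1}(\theta),\qquad g_{\ell k,i}\triangleq\frac{\psi_{\ell,i}(\theta_1)^\alpha}{\sum_{\ell'}a_{\ell'k}\psi_{\ell',i}(\theta_1)^\alpha}. \tag{6}$$

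Replacing the *gains* $g_{\ell k,i}$ by 1 leads to the products

$$Y_{j,n}(\theta)\triangleq A^\top R_n(\theta)\cdots A^\top R_{j+1}(\theta),\qquad R_i(\theta)\triangleq\mathrm{diag}\big(r_{k,i}(\theta)^\alpha\big).$$

We write $Y_n\triangleq Y_{0,n}$. The entry $[Y_n]_{k\ell}$ is the sum of $\prod_{i\le n}a_{x_ix_{i+1}}r_{x_i,i}^\alpha$ over all paths $x$ with $x_1=\ell$ and $x_{n+1}=k$. For $s\ge0$, define

$$\Gamma_\theta(s)\triangleq\lim_{n\to\infty}\frac1n\log\mathbb E\|Y_n(\theta)\|^s,\qquad J_\theta\triangleq-\inf_{s\ge0}\Gamma_\theta(s). \tag{7}$$

The limit exists by submultiplicativity. For $0<s\le1$, the subadditivity of $z\mapsto z^s$ gives

$$\Gamma_\theta(s)\le\log\rho\Big(\big[a_{\ell k}^s\,e^{-c_{\ell,\theta}(\alpha s)}\big]\Big). \tag{8}$$

We also use $V_{k,i}\triangleq(1/\mu_{k,i}(\theta_1)-1)^\alpha$ and $\tilde V_{k,i}\triangleq(1/\psi_{k,i}(\theta_1)-1)^\alpha$. Note that $\psi_{k,i}(\theta_1)^{-\alpha}\le1+\tilde V_{k,i}$.

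**Lemma 1.** *(a) We have $V_{k,i}\le\sum_\ell a_{\ell k}\tilde V_{\ell,i}$ and $\mathbb E[\tilde V_{\ell,i}|\mathcal F_{i-1}]\le V_{\ell,i-1}$. If $M=2$, then $y_n\le Y_ny_0$.*

*(b) If $\sum_{i=j+1}^n\sum_\theta\|Y_{j,i}(\theta)y_j(\theta)\|\le a_{\min}/e$, then for every $\theta$,*

$$e^{-1}Y_{j,n}(\theta)y_j(\theta)\le y_n(\theta)\le e\,Y_{j,n}(\theta)y_j(\theta).$$

*Proof.* (a) The numbers $V_{k,i}$ and $\tilde V_{\ell,i}$ are the $(1/\alpha)$-norms over $\theta$ of $y_{k,i}(\theta)$ and $r_{\ell,i}(\theta)^\alpha y_{\ell,i-1}(\theta)$. By (6) and the triangle inequality, $V_{k,i}\le\sum_\ell a_{\ell k}g_{\ell k,i}\tilde V_{\ell,i}$. As $\ell$ varies, $g_{\ell k,i}$ and $\tilde V_{\ell,i}$ are oppositely ordered, and $\sum_\ell a_{\ell k}g_{\ell k,i}=1$. Chebyshev's sum inequality gives the first claim. For $M=2$, this claim reads $y_i\le A^\top R_iy_{i-1}$. The second claim follows from $\mathbb Er_{\ell,i}(\theta)=1$ and Jensen's inequality.

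(b) Let $u_i\triangleq\sum_\theta\|R_i(\theta)y_{i-1}(\theta)\|$. Since $\tilde V_{\ell,i}\le u_i$, we have $|\log g_{\ell k,i}|\le u_i$. If the claimed upper bound holds at time $i-1$, then $u_i\le(e/a_{\min})\sum_\theta\|Y_{j,i}(\theta)y_j(\theta)\|$, because $\|A^\top v\|\ge a_{\min}\|v\|$ for $v\ge0$. By induction, $u_{j+1}+\dots+u_i\le1$ and both bounds hold at every time $i\le n$. □

We next describe observations that favor a given $\theta$. Let $\ell^*$ be informative for $\theta$. For suitable $\kappa,B>0$, the event

$$\mathcal E_i\triangleq\big\{r_{\ell^*,i}(\theta)^\alpha\ge1+\kappa,\ \ r_{\ell,i}(\theta)\ge1\text{ and }B^{-1}\le r_{\ell,i}(\theta')\le B\text{ for all }\ell,\theta'\big\}$$

has positive probability. Fix a multiple $b_0$ of the period of $A$ with the following property: for each $\theta$, any two agents in the same cyclic class are joined by a path of length $b_0$ that visits $\ell^*$ before its last vertex. On $\mathcal E_1\cap\dots\cap\mathcal E_{b_0}$, we then have $Y_{b_0}(\theta)\ge(1+\kappa a_{\min}^{b_0})(A^\top)^{b_0}$. Since $[A^{jb_0}]_{kk}\ge a_{\min}^{b_0}$, it follows that

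$$\operatorname{ess\,sup}\,[Y_{jb_0}(\theta)]_{kk}\to\infty\quad\text{as }j\to\infty. \tag{9}$$

**Lemma 2.** *We have $0<J_\theta<\infty$, and the infimum in (7) is attained at some $s_\theta>0$. For every $k$ and $\varepsilon>0$, there is a $b$ with $[A^b]_{kk}>0$ such that*

$$f_b(s)\triangleq\tfrac1b\log\mathbb E\,[Y_b(\theta)]_{kk}^s$$

*attains its minimum over $s\ge0$ at a positive point, with a value in $[-J_\theta-\varepsilon,-J_\theta]$.*

*Proof.* The sequence $bf_b(s)$ is superadditive on $\{b:[A^b]_{kk}>0\}$. Hence $f_b(s)$ converges to its supremum $f(s)$, and $f(s)\le\Gamma_\theta(s)$. Attaching fixed paths from $k$ and to $k$ gives $\mathbb E[Y_n]_{\ell\ell'}^s\le B\,\mathbb E[Y_{n+n'}]_{kk}^s$ for some $n'\le2K$, whenever $s>0$. Therefore $f=\Gamma_\theta$, and $f_b\uparrow\Gamma_\theta$ along $b=2^jb_0$.

Each $f_b$ is continuous. By (9), for large $b$ in this sequence, $f_b(s)\to\infty$ as $s\to\infty$. So $\Gamma_\theta$ is lower semicontinuous and attains a finite minimum. For large $b$, the sets $\{f_b\le-J_\theta-\varepsilon\}$ are compact and decreasing, with empty intersection. They are therefore eventually empty.

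Since $f_b(0)=\Gamma_\theta(0)=0$, it remains to show that $J_\theta>0$. For a nonzero $v\ge0$, the variable $\pi^\top Y_Kv$ has mean at most $\pi^\top v$. It is a polynomial with nonnegative coefficients in the independent positive variables $r_{\ell,i}(\theta)^\alpha$, and it involves agent $\ell^*$. Hence it is not constant. Strict concavity and compactness give a $\lambda<1$ with $\mathbb E(\pi^\top Y_Kv)^{1/2}\le\lambda(\pi^\top v)^{1/2}$ for all $v\ge0$. Iterating yields $\Gamma_\theta(1/2)<0$. □

**Lemma 3.** *(a) For every $n$ and every realization,*

$$\prod_{i\le n}\prod_k(m_{k,i}N_{k,i})^{\pi_k}\ge\prod_k\mu_{k,0}(\theta_1)^{\pi_k}. \tag{10}$$

*(b) Consider a finite product of distinct variables $m_{k,i}$ and $N_{k,i}$, each raised to a power in $(0,1)$. Its mean is a continuous function of the initial beliefs on the closed simplex. The mean is at most 1, with equality only if every factor equals 1 almost surely.*

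*(c) For every $\eta>0$, there is a time at which, with positive probability, all beliefs in wrong hypotheses are below $\eta$.*

*Proof.* (a) A power mean dominates the geometric mean, so

$$\log\mu_{k,i}(\theta_1)\ge\sum_\ell a_{\ell k}\log\frac{\mu_{\ell,i-1}(\theta_1)}{m_{\ell,i}}-\log N_{k,i}.$$

Average with the weights $\pi_k$, sum over $i$, and use $\mu_{k,n}(\theta_1)\le1$.

(b) By Jensen's inequality, the product of the time-$i$ factors has conditional mean at most 1 given $\mathcal F_{i-1}$, with equality only if they all equal 1. All factors are positive, so equality overall forces equality at each time. Continuity follows by dominated convergence, since $m_{k,i}\le1+\sum_\theta r_{k,i}(\theta)$.

(c) Let $\mathcal S$ be the compact set of belief profiles in which some wrong belief is at least $\eta$. Let $\Omega_n$ be the square root of the left side of (10). By (9), choose $T$ such that $[Y_T(\theta)]_{kk}>\eta^{-\alpha}$ has positive probability for each $k$ and $\theta$.

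If all normalizers up to time $T$ equal 1 almost surely, then $1\ge\mu_{k,T}(\theta)^\alpha\ge[Y_T(\theta)]_{kk}\,\mu_{k,0}(\theta)^\alpha$. This is impossible for a start in $\mathcal S$. By (b), $\mathbb E\,\Omega_T\le\lambda<1$ uniformly over such starts. By (10), the probability of lying in $\mathcal S$ at all the times $0,T,\dots,(j-1)T$ is at most $B\lambda^j$, which is below 1 for large $j$. □

### B. Upper Bounds on the Error Exponent

**Theorem 1.** *Under Assumptions 1–3, every agent $k$ satisfies*

$$\limsup_{n\to\infty}-\frac1n\log p_{k,n}\le J\triangleq\min_{\theta}J_\theta. \tag{11}$$

*If $M=2$, the limit exists and equals $J$.*

*Proof.* For $M=2$, Lemma 1(a) gives $p_{k,n}\le\|y_0\|^s\,\mathbb E\|Y_n\|^s$ for all $s\ge0$. So it suffices to prove (11).

Fix $\theta$ with $J_\theta=J$ and a small $\delta>0$. We produce an error in four consecutive stages of lengths $n_0,n_1,n_2,n_3$, which add up to $n$. The length $n_0$ is fixed, $n_3$ is specified below, $n_2$ is a multiple of a block length $b$, and $\delta n\le n_1\le\delta n+b$. The events required in the four stages are independent.

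*Stages 0 and 1: all wrong beliefs become exponentially small.* By Lemma 2, Markov's inequality, and a union bound, there are $\gamma,B_1>0$ such that, with probability at least $3/4$,

$$\|Y_j(\theta')\|\le B_1e^{-\gamma j}\quad\text{for all }j\text{ and }\theta'. \tag{12}$$

Also, $\log[Y_j(\theta)\mathbb 1]_k\ge-\sum_{i\le j}\sum_\ell|\log r_{\ell,i}(\theta)|$. Hence there is a $B_2$ such that $[Y_j(\theta)\mathbb 1]_k\ge e^{-B_2j}$ has probability at least $3/4$ for each $j$.

Choose $\eta$ with $\eta B_1\sum_je^{-\gamma j}\le a_{\min}/(2e)$. By Lemma 3(c), there are $n_0$ and $\eta'>0$ such that, with positive probability,

$$\sum_{\theta'}\|y_{n_0}(\theta')\|\le\eta\quad\text{and}\quad y_{n_0}(\theta)\ge\eta'\mathbb 1.$$

This is the event required in Stage 0. In Stage 1, with time counted from its start, we require (12) for $j\le n_1$ and $[Y_{n_1}(\theta)\mathbb 1]_k\ge e^{-B_2n_1}$. This has probability at least $1/2$.

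*Stage 2: $\theta$ stays alive while no wrong belief becomes large.* Count time from the start of this stage. Let $s_0\triangleq\min_{\theta'}s_{\theta'}$ and $\varepsilon\triangleq s_0\gamma\delta/8$. Take $b$ from Lemma 2, and let $\bar s$ minimize $f_b$.

Let $\mathbb Q$ be the law under which successive blocks of $b$ steps are independent, each with density proportional to $[Y_b(\theta)]_{kk}^{\bar s}$. Let $S_j$ be the sum of the logarithms of these diagonal entries over the first $j$ blocks. Since $f_b'(\bar s)=0$, this is a centered random walk with finite variance under $\mathbb Q$. Hence the event $\mathcal U\triangleq\{\max_{j\le n_2/b}|S_j|\le n^{2/3}\}$ satisfies $\mathbb Q(\mathcal U)\to1$. On the first $j$ blocks,

$$\frac{d\mathbb Q}{d\mathbb P}\le\exp\big(\bar sS_j+jb(J+\varepsilon)\big). \tag{13}$$

Let $\mathcal D_j$ be the event that $\|Y_j(\theta')\|>e^{\gamma\delta n/2}$ for some $\theta'$. Because $J_{\theta'}\ge J$ for every $\theta'$, Markov's inequality gives $\mathbb P(\mathcal D_j)\le Be^{-j(J-\varepsilon)-4\varepsilon n}$. Applying (13) to the first $\lceil j/b\rceil$ blocks, we obtain

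$$\mathbb Q(\mathcal D_j\cap\mathcal U)\le B\exp\big(\bar sn^{2/3}-2\varepsilon n\big),\qquad j\le n_2.$$

So $\mathcal U\setminus\bigcup_{j\le n_2}\mathcal D_j$ has $\mathbb Q$-probability tending to 1. By (13), its $\mathbb P$-probability is at least $e^{-n(J+\varepsilon)-o(n)}$. This is the event required in Stage 2.

On these events, the sum in Lemma 1(b), taken over Stages 1 and 2, is at most $a_{\min}/(2e)+n\eta B_1e^{-\gamma\delta n/2}$. For large $n$ the lemma applies. At the end of Stage 2, it gives $\sum_{\theta'}y_k(\theta')\le1$ and $y_k(\theta)\ge\eta'e^{-1-B_2n_1-n^{2/3}}$. Thus $\mu_k(\theta_1)\ge1/2$, and $\mu_k(\theta)^\alpha\ge e^{-2B_2\delta n}$ for large $n$.

*Stage 3: $\theta$ overtakes the truth.* We require $\mathcal E_i$ at every step. By (2), the vector $(\mu_\ell(\theta_1)^\alpha)_\ell$ is multiplied at step $i$ by the matrix with $(\ell',\ell)$ entry $a_{\ell\ell'}(m_{\ell,i}N_{\ell',i})^{-\alpha}$. On $\mathcal E_i$, the nonzero entries of this matrix lie between two positive constants. The vector $(\mu_\ell(\theta)^\alpha)_\ell$ is multiplied by the same matrix, with additional factors $r_{\ell,i}(\theta)^\alpha\ge1$.

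By the choice of $b_0$, over a block of $b_0$ steps the second matrix product is at least $1+\kappa'$ times the first, for a constant $\kappa'>0$. Consider the minimum of $y_\ell(\theta)$ over the cyclic class of $k$. After one block it is at least $B^{-1}e^{-2B_2\delta n}$, and each further block multiplies it by at least $1+\kappa'$. Agent $k$ is therefore in error after $n_3=b_0\lceil B_3\delta n\rceil$ steps, where $B_3$ does not depend on $\delta$.

Multiplying the four probabilities gives $p_{k,n}\ge\exp(-n(J+B\delta)-o(n))$ with $B$ independent of $\delta$. Letting $\delta\to0$ proves (11). □

Theorem 1 identifies $J_\theta$ as the exponent of the binary problem $\{\theta_1,\theta\}$ on the same network. We now bound it explicitly. Let $c_\theta(\pi,t)\triangleq\sum_k\pi_kc_{k,\theta}(t)$ and

$$C_\theta(\pi)\triangleq\max_{0\le t\le1}c_\theta(\pi,t),\qquad \Psi_\theta(\pi,h)\triangleq\sup_{s\ge1}\ \min\big\{s\,c_\theta(\pi,\alpha),\ c_\theta(\pi,\alpha s)+(s-1)h\big\}. \tag{14}$$

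These quantities depend on $\pi$ only through the total Perron mass of each type. We use the same notation for a probability vector $\nu$ on $\mathcal T$.

**Theorem 2.** *Under Assumptions 1–3,*

$$\Phi(A)\le\min_\theta\max\big\{C_\theta(\pi),\ \Psi_\theta(\pi,H(A))\big\}. \tag{15}$$

*Proof.* Give the path $x=(x_1,\dots,x_{n+1})$ the probability $q(x)\triangleq\pi_{x_{n+1}}\prod_{i\le n}a_{x_ix_{i+1}}$. Under $q$, every $x_i$ has law $\pi$, and the entropy of $q$ is $nH(A)+O(1)$. Let

$$Z\triangleq\pi^\top Y_n(\theta)\mathbb 1=\sum_xq(x)\prod_{i\le n}r_{x_i,i}(\theta)^\alpha\le\|Y_n(\theta)\|.$$

For $s\le1$, two applications of Jensen's inequality give

$$\mathbb EZ^s\ge\sum_xq(x)e^{-\sum_ic_{x_i,\theta}(\alpha s)}\ge e^{-nc_\theta(\pi,\alpha s)}.$$

For $s\ge1$, we have $\mathbb EZ^s\ge(\mathbb EZ)^s\ge e^{-ns\,c_\theta(\pi,\alpha)}$. The superadditivity of $z\mapsto z^s$, followed by Jensen's inequality, also gives

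$$\mathbb EZ^s\ge\sum_xq(x)\,e^{(s-1)\log q(x)-\sum_ic_{x_i,\theta}(\alpha s)}\ge e^{-n[c_\theta(\pi,\alpha s)+(s-1)H(A)]-O(1)}.$$

Thus $J_\theta\le\max\{C_\theta,\Psi_\theta\}$, and Theorem 1 completes the proof. □

**Corollary 1.** *Under the arithmetic rule, $\Phi(A)\le\min_\theta\sum_k\pi_k\Phi_k(\theta)$. If $M=2$, then on any strongly connected graph with a self-loop at every agent, $\sup_A\Phi(A)=\max_k\Phi_k(\theta_2)$.*

*Proof.* For $\alpha=1$, we have $c_\theta(\pi,\alpha)=0$, so $\Psi_\theta=0$. Also $C_\theta(\pi)\le\sum_k\pi_k\Phi_k(\theta)$.

For the second claim, let $k^*$ be the best agent. Let $A$ tend to a policy in which $k^*$ listens only to itself, and every other agent listens only to its parent in a spanning tree rooted at $k^*$. With $s=t_{k^*}(\theta_2)$, the right side of (8) tends to $-\Phi_{k^*}(\theta_2)$. Now apply Theorem 1. □

Under the geometric rule, the exponent equals the smallest binary exponent [10], [12]. This property fails here.

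**Proposition 1.** *For $\alpha=1$ and $M=3$, the ratio $\Phi(A)/\min_\theta J_\theta$ can be arbitrarily small.*

*Proof.* Fix $T\ge3$, let $\varepsilon=1/(8T)$, and use uniform initial beliefs. For each wrong $\theta$, let $\bar\theta$ be the other wrong hypothesis. Introduce agents $u_1^\theta,\dots,u_T^\theta$ and uninformative relays $v_2^\theta,\dots,v_{T-1}^\theta$, and write $v_1^\theta\triangleq u_1^\theta$. The weights are as follows.

- Agent $u_1^\theta$ listens only to $u_T^\theta$.
- For $j\ge2$, relay $v_j^\theta$ listens only to $v_{j-1}^\theta$.
- For $j\ge2$, agent $u_j^\theta$ gives weight $\varepsilon$ to $u_{j-1}^\theta$ and weight $1-\varepsilon$ to $v_{j-1}^{\bar\theta}$.

This policy is irreducible. The signals are binary. Agent $u_1^\theta$ observes 1 with probability $1/2$ under $\theta$, and with probability $\varepsilon^3/2$ under the other two hypotheses. For $j\ge2$, agent $u_j^\theta$ observes 1 with probability $\lambda$ under $\bar\theta$, and with probability $1-\lambda$ under the other two. We take $\lambda$ sufficiently small given $T$.

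Apply (8) with $s=1/2$. As $\lambda\to0$, the rows of the agents $u_j^{\bar\theta}$ with $j\ge2$ vanish. The only remaining cycle is $u_1^\theta,\dots,u_T^\theta$, so the limiting spectral radius is at most $\varepsilon^{(T-1)/(2T)}$. Hence $J_\theta\ge\frac14\log(1/\varepsilon)$.

Suppose that $\mu_{u_1^\theta,i}(\theta)\ge1/3$ for both $\theta$. With conditional probability at least $\varepsilon^7$, each $u_j^\theta$ observes 1 at time $i+j$. On this event, let $o_j$ be the odds against $\theta$ in $\psi_{u_j^\theta,i+j}$. Then $o_1\le2\varepsilon^3$, and likewise for $\bar\theta$. So the belief that $u_j^\theta$ receives from $v_{j-1}^{\bar\theta}$ puts mass at most $2\varepsilon^3$ on $\theta_1$. Its own signal multiplies the mass of $\bar\theta$ by $\lambda/(1-\lambda)\le\varepsilon^3$. As long as $o_{j-1}\le1$, we obtain

$$o_j\le o_{j-1}+\frac{3\varepsilon^3}{\varepsilon/2}.$$

Therefore $o_T\le6T\varepsilon^2\le1$. At time $i+T$, both agents $u_1^\theta$ are in error, and the starting condition holds again. It follows that $\Phi(A)\le\frac7T\log(1/\varepsilon)\le\frac{28}T\min_\theta J_\theta$. □

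### C. Near-Optimal Combination Policies

Let $\nu$ be a rational probability vector on $\mathcal T$ with positive entries. Choose a sequence of types $(\tau_j)_{j\in\mathbb Z_P}$ with empirical distribution $\nu$. For $W\ge P$, define the *layered de Bruijn policy* $A_W$ as follows. The agents are the pairs $(j,w)$, where $j\in\mathbb Z_P$ and $w$ is a word of length $W$ over $d$ letters. Agent $(j,w_1\cdots w_W)$ has type $\tau_j$, and it gives weight $1/d$ to each agent $(j-1,w_2\cdots w_Wz)$, where $z$ is a letter. This policy is irreducible and doubly stochastic. With one type and $P=1$, its graph is the usual de Bruijn graph, which has self-loops.

For $n\le W$, the $d^n$ paths of length $n$ that end at an agent $k$ start at distinct agents. We denote the set of these agents by $\mathcal L(k,n)$. Thus the observations that reach $k$ within $W$ steps are arranged in a tree.

**Lemma 4.** *For fixed $s\ge1$ and $W\to\infty$, the policy $A_W$ satisfies*

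$$-\Gamma_\theta(s)\ge\min\big\{s\,c_\theta(\nu,\alpha),\ c_\theta(\nu,\alpha s)+(s-1)\log d\big\}-O\Big(\frac{\log W}{W}\Big).$$

*Proof.* Call this minimum $\phi(s)$, and set $\phi(t)\triangleq t\,c_\theta(\nu,\alpha)$ for $0\le t\le1$. The function $\phi(t)-t\,c_\theta(\nu,\alpha)$ vanishes on $[0,1]$ and is concave and nonpositive on $[1,\infty)$. So $\phi$ is concave with $\phi(0)=0$, and hence $\phi(t)\le\phi(1)+\phi(t-1)$ for $t\ge1$.

For a deterministic $v\ge0$ and $n\le W$, let

$$Z_{k,n}\triangleq[Y_n(\theta)v]_k,\qquad |v|_{k,n}\triangleq\Big(d^{-n}\sum_{\ell\in\mathcal L(k,n)}v_\ell^s\Big)^{1/s}.$$

Fix a layer $j_0$. For $0<t\le s$, let $\beta_n(t)$ be the least constant with $\mathbb EZ_{k,n}^t\le\beta_n(t)|v|_{k,n}^t$ for all $v$ and all $k$ in layer $j_0+n$. We claim that

$$\beta_n(t)\le B(n+1)^{\lceil t\rceil-1}e^{-n\phi(t)}, \tag{16}$$

where $B$ may depend on $t$ but not on $n$ or $W$.

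For $t\le1$, this follows from $\mathbb EZ^t\le(\mathbb EZ)^t$ and the periodicity of the types. For $t>1$, write $Z_{k,n}=\frac1d\sum_{\ell\in\mathcal N_k}r_{\ell,n}(\theta)^\alpha Z_{\ell,n-1}$. By the tree property, the $2d$ variables on the right are independent. For $z_1,\dots,z_d\ge0$, the mean value theorem, applied between $\max_jz_j$ and $\sum_jz_j$, gives

$$\Big(\sum_jz_j\Big)^t\le\sum_jz_j^t+td^{t-1}\sum_{j\ne j'}z_jz_{j'}^{t-1}.$$

Since $t\le s$, we have $\frac1d\sum_{\ell\in\mathcal N_k}|v|_{\ell,n-1}^t\le|v|_{k,n}^t$. Also $|v|_{\ell,n-1}\le d\,|v|_{k,n}$. Consequently,

$$\beta_n(t)\le d^{1-t}e^{-c_{\tau,\theta}(\alpha t)}\beta_{n-1}(t)+B\beta_{n-1}(1)\beta_{n-1}(t-1),$$

where $\tau$ is the type of layer $j_0+n-1$. The product of the first coefficient over $n'$ consecutive layers is at most $Be^{-n'\phi(t)}$. By induction on $\lceil t\rceil$, the second term is at most $Bn^{\lceil t\rceil-2}e^{-n\phi(t)}$. Solving the recursion from $\beta_0(t)=1$ proves (16).

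The set $\mathcal L(k,W)$ is an entire layer. Summing over $k$ therefore gives

$$\sum_k\mathbb E[Y_Wv]_k^s\le BW^se^{-W\phi(s)}\sum_\ell v_\ell^s.$$

Iterating over independent blocks of length $W$ proves the lemma. □

By Proposition 1, Lemma 4 alone does not bound the error probability when $M\ge3$. The next lemma shows that the wrong hypotheses cannot sustain one another on $A_W$.

**Lemma 5.** *Let $\alpha<1$ and $\delta,I>0$. For every sufficiently large $W$ and every agent $k$, as $n\to\infty$,*

$$\mathbb P\Big(\exists\,\theta:\ y_{k,n}(\theta)>e^{\delta n}[Y_n(\theta)y_0(\theta)]_k\Big)=O(e^{-In}).$$

*Proof.* Choose $\eta>0$ with $\eta+3\eta\log d\le\delta$. Then choose $\varepsilon\in(0,1)$ with $d\,2^d\varepsilon^\eta\le e^{-I}$. Call agent $\ell$ *doubtful* at time $i$ if $V_{\ell,i}>\eta\varepsilon$, and let $\Delta_i$ be the number of doubtful agents at time $i$.

*Step 1: few agents are doubtful.* We show that there is a constant $B_*$, independent of $W$, such that

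$$\mathbb P\Big(\sum_{i<n}\Delta_i>B_*n\Big)=O(e^{-In}). \tag{17}$$

A layer $j$ and a word $u$ of length $W-P$ define a *group*, which consists of the sets

$$\mathcal G_t\triangleq\{(j+t,\,w'uw''):\ |w'|=t,\ |w''|=P-t\},\qquad 0\le t\le P.$$

Agents in $\mathcal G_t$ listen only to agents in $\mathcal G_{t-1}$. For each $t$, the sets $\mathcal G_t$ of the different groups partition the network. Hence, given $\mathcal F_i$, the variables

$$\omega\triangleq\prod_{t=1}^P\Big(\prod_{\ell\in\mathcal G_{t-1}}m_{\ell,i+t}\prod_{\ell\in\mathcal G_t}N_{\ell,i+t}\Big)^{1/2}$$

are independent across groups. By Lemma 3(b), $\mathbb E[\omega|\mathcal F_i]$ is a continuous function of the $d^P$ beliefs in $\mathcal G_0$, and it is at most 1. This function depends on $j$, but not on $u$ or $W$.

Suppose that it equals 1, so that all the normalizers in $\omega$ equal 1 almost surely. Suppose also that some agent of $\mathcal G_0$ has a positive belief in a wrong $\theta$. Positivity propagates along a path $\ell_t\in\mathcal G_t$, and some $\ell_t$ with $t<P$ is informative for $\theta$. Then

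$$\psi_{\ell_t,i+t+1}(\theta)=\mu_{\ell_t,i+t}(\theta)\,r_{\ell_t,i+t+1}(\theta)$$

is nonconstant given $\mathcal F_{i+t}$. However, $\alpha<1$ and $N_{\ell_{t+1},i+t+1}=1$ force the $d\ge2$ pooled vectors to coincide. They are conditionally independent, so they must be conditionally constant. This is a contradiction.

By compactness, $\mathbb E[\omega|\mathcal F_i]$ is bounded away from 1 whenever $\mathcal G_0$ contains a doubtful agent. At least $\Delta_i/d^P$ groups do. So the product $\Omega_n\triangleq\prod_{i\le n}\prod_\ell(m_{\ell,i}N_{\ell,i})^{1/2}$ satisfies

$$\mathbb E[\Omega_{i+P}|\mathcal F_i]\le e^{-\kappa\Delta_i}\,\Omega_i$$

for some $\kappa>0$ independent of $W$. Since $\pi$ is uniform, (10) bounds $\Omega_n$ from below by a positive constant independent of $n$. For each residue $o$ modulo $P$, it follows that

$$\sup_n\ \mathbb E\exp\Big(\kappa\sum_{i<n,\ i\equiv o}\Delta_i\Big)<\infty.$$

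Markov's inequality gives (17) with $B_*=PI/\kappa$. From now on, let $W\ge B_*/\eta$.

*Step 2: few large gains occur along any path.* Consider a path $x$ with $x_{n+1}=k$. Its *side sites* are the pairs $(\ell,i)$ with $1\le i\le n$ and $\ell\in\mathcal N_{x_{i+1}}\setminus\{x_i\}$. Call a side site *bad* if $\tilde V_{\ell,i}>\eta$. By (6), the gain $g_{x_ix_{i+1},i}$ is always at most $d$. It is at most $1+\eta$ if there is no bad side site at time $i$.

Fix an offset $o\in\{0,\dots,W-1\}$, and cut time at $o,o+W,o+2W,\dots$. Let $i'$ be a cut, and let $(\ell,i)$ be a side site with $i'<i\le i'+W$. The vector $\psi_{\ell,i}$ is determined by the time-$i'$ beliefs of its *leaves* $\mathcal L(\ell,i-1-i')$ and by the later observations in its tree. The side sites of one block are the roots of distinct side branches of a single tree of height at most $W$. They therefore have disjoint sets of leaves and use disjoint sets of observations.

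It follows that at most $\Delta_{i'}$ side sites of the block have a doubtful leaf. Call the others *clean*. Given $\mathcal F_{i'}$, the clean sites are independent. By Lemma 1(a), each satisfies $\mathbb E[\tilde V_{\ell,i}|\mathcal F_{i'}]\le\eta\varepsilon$, so each is bad with conditional probability at most $\varepsilon$.

Let $X(x,o)$ be the number of bad clean side sites. Conditioning block by block gives $\mathbb E\,\varepsilon^{-X(x,o)}\le2^{dn}$. A union bound over the $d^n$ paths and the $W$ offsets yields

$$\mathbb P\big(\exists\,x,o:\ X(x,o)>\eta n\big)\le W\big(d\,2^d\varepsilon^\eta\big)^n\le We^{-In}. \tag{18}$$

Outside the events in (17) and (18), some offset satisfies $\sum_{i'<n,\ i'\equiv o}\Delta_{i'}\le B_*n/W\le\eta n$. Every path then has at most $dW+2\eta n\le3\eta n$ bad side sites, for large $n$. The product of its gains is at most $(1+\eta)^nd^{3\eta n}\le e^{\delta n}$. Expanding (6) over paths completes the proof. □

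**Theorem 3.** *Let $\nu$ be rational with positive entries. The directed ring with types $(\tau_j)$ has exponent at least $\min_\theta C_\theta(\nu)$, and*

$$\liminf_{W\to\infty}\Phi(A_W)\ge\min_\theta\Psi_\theta(\nu,\log d).$$

*Proof.* On the ring, each agent has one neighbor. So $y_{k,n}(\theta)^{1/\alpha}$ is an initial belief ratio times $n$ independent likelihood ratios that cycle through the types. The Chernoff bound gives the first claim.

The second claim is trivial for $\alpha=1$. For $\alpha<1$, take any positive $I<\min_\theta\Psi_\theta(\nu,\log d)$. By Lemma 4, there are numbers $s(\theta)\ge1$ and $\delta>0$ such that $-\Gamma_\theta(s(\theta))-\delta s(\theta)>I$ for all large $W$. Lemma 5 and Markov's inequality then give

$$p_{k,n}\le O(e^{-In})+\sum_\theta\mathbb P\big([Y_n(\theta)y_0(\theta)]_k\ge e^{-\delta n}\big)=O(e^{-In}).\qquad\square$$

### D. The Optimal Error Exponent

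We can now address problem (5). By *Gaussian types*, we mean normal likelihoods whose variance does not depend on the hypothesis.

**Theorem 4.** *For every $\alpha\in(0,1]$ and $d\ge2$, with $h\triangleq\log d$,*

$$\sup_\nu\max\Big\{\min_\theta C_\theta(\nu),\ \min_\theta\Psi_\theta(\nu,h)\Big\}\;\le\;\Phi^\star(d)\;\le\;\sup_\nu\min_\theta\max\big\{C_\theta(\nu),\ \Psi_\theta(\nu,h)\big\}, \tag{19}$$

*where $\nu$ ranges over the probability vectors on $\mathcal T$. The two bounds coincide in each of the following cases.*

*(i) There are two hypotheses.*

*(ii) The rule is arithmetic. Then $\Phi^\star(d)=\max_\nu\min_\theta C_\theta(\nu)$ for every $d$.*

*(iii) Either $\alpha\le t_\tau(\theta)$ for all informative pairs $(\tau,\theta)$, or $\alpha<1$ and*

$$\log d\ge\frac{1-\alpha}\alpha\max_{\tau,\theta}\Big[\Phi_\tau(\theta)-c_{\tau,\theta}\Big(\frac\alpha{1-\alpha}\Big)\Big]. \tag{20}$$

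*Then $\Phi^\star(d)=\sup_\nu\min_\theta\Psi_\theta(\nu,\log d)$.*

*(iv) The types are Gaussian. Let $D_{\tau,\theta}$ be the Kullback–Leibler divergence between $L_\tau(\cdot|\theta_1)$ and $L_\tau(\cdot|\theta)$, and let $D^\star\triangleq\max_\nu\min_\theta\sum_\tau\nu_\tau D_{\tau,\theta}$. Then*

$$\Phi^\star(d)=\max\left\{\frac{D^\star}4,\ \ \frac{1-\alpha}\alpha\log d+\frac{(\alpha D^\star-\log d)_+^2}{4\alpha^2D^\star}\right\}. \tag{21}$$

*Proof.* The upper bound follows from Theorem 2 and (3). The lower bound follows from Theorem 3, because its objective is lower semicontinuous in $\nu$ and the positive rational vectors are dense. Case (i) is immediate. In case (ii), $\Psi_\theta=0$.

In case (iii), we show that $\Psi_\theta\ge C_\theta$ for all $\nu$ and $\theta$. Suppose first that $c_\theta(\nu,\cdot)$ has a maximizer $t\ge\alpha$, as it does under the first condition. Take $s=t/\alpha$. Concavity gives $s\,c_\theta(\nu,\alpha)\ge c_\theta(\nu,t)$, so both terms in the definition of $\Psi_\theta$ are at least $C_\theta$.

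Otherwise, concavity and $c_\theta(\nu,1)=0$ give $c_\theta(\nu,\alpha)\ge(1-\alpha)C_\theta$. Take $s=1/(1-\alpha)$. The first term is then at least $C_\theta$. By (20), the second is at least $\sum_\tau\nu_\tau\Phi_\tau(\theta)\ge C_\theta$.

In case (iv), $c_\theta(\nu,t)=Dt(1-t)$ with $D=\sum_\tau\nu_\tau D_{\tau,\theta}$, so $C_\theta=D/4$. If $D=0$, then $\Psi_\theta=0$. Let $D>0$ and put $t=\alpha s\ge\alpha$. The two terms in the definition of $\Psi_\theta$ are

$$D(1-\alpha)t\qquad\text{and}\qquad Dt(1-t)+(t/\alpha-1)h.$$

The second minus the first equals $D(t-\alpha)(t'-t)$, where $t'\triangleq h/(\alpha D)$. The second term peaks at $t''\triangleq(1+t')/2$. Therefore

$$\Psi_\theta=\begin{cases}\frac{1-\alpha}\alpha h,& t'\ge1,\\[2pt] \frac{1-\alpha}\alpha h+\frac{(\alpha D-h)^2}{4\alpha^2D},& t'<1,\ t''\ge\alpha,\\[2pt] \alpha(1-\alpha)D,& t''<\alpha.\end{cases}$$

This expression is continuous and nondecreasing in $D>0$. So one hypothesis minimizes both $C_\theta$ and $\Psi_\theta$, and both bounds in (19) are attained at $D=D^\star$. In the third case, the middle expression equals $Dt''(1-t'')+(t''/\alpha-1)h$. Both it and $\Psi_\theta$ are then at most $D/4$, so (21) covers all three cases. □

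**Corollary 2.** *Consider $K$ identical Gaussian agents, two hypotheses, and $0<\alpha<1$. As $K\to\infty$, the supremum of $\Phi(A)$ over all policies is $(1+o(1))\frac{1-\alpha}\alpha\log K$.*

*Proof.* The upper bound is (21) with $d=K$. For the lower bound, take all weights equal to $1/K$. Then $\Gamma_{\theta_2}(s)=\log\mathbb E\big(\frac1K\sum_kr_{k,1}^\alpha\big)^s$.

Rosenthal's inequality, with the constants of [23], states that for independent centered variables $X_k$ and $s\ge2$,

$$\Big\|\sum_kX_k\Big\|_{L^s}\le Bs\max\Big\{\Big\|\sum_kX_k\Big\|_{L^2},\ \Big(\sum_k\|X_k\|_{L^s}^s\Big)^{1/s}\Big\},$$

where $B$ is absolute. Fix $\varepsilon\in(0,1)$ and take $s=(1-\varepsilon)\log K/(\alpha^2D^\star)$. Then $\|r_{k,1}^\alpha\|_{L^s}\le K^{1-\varepsilon}$, and $K^{1/s}$ is bounded. So the $L^s$ norm of the average tends to its mean $e^{-\alpha(1-\alpha)D^\star}$. Theorem 1 gives $\Phi(A)\ge s\,(\alpha(1-\alpha)D^\star-o(1))$. Let $\varepsilon\to0$. □

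**Remark 1.** *The value in case (ii) is the exponent of a single Bayesian observer who reads one sensor per time step according to the best fixed schedule. It is the fixed-truth version of the open-loop exponent of controlled sensing [24]. Arithmetic pooling can therefore combine complementary kinds of information, but it gains nothing from their quantity.*

**Remark 2.** *Consider one type, two hypotheses, and $\alpha<1$. Let $\bar r$ be the essential supremum of the likelihood ratio. Since $c_{\tau,\theta_2}(\alpha s)/s\to-\alpha\log\bar r$, the optimum $\Phi^\star(d)$ is finite if $\bar r^\alpha>d$ and infinite if $\bar r^\alpha<d$. A ceiling thus appears once a single observation can outweigh the dilution caused by one combination step.*

**Remark 3.** *The networks of Theorem 3 depend on the true hypothesis only through the choice of $\nu$. In cases (ii)–(iv), with the assumptions and conditions imposed for every possible truth, the same proof gives the best worst-case exponent. The minimum over $\theta$ is then replaced by a minimum over ordered pairs of hypotheses.*

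## IV. Numerical Examples

We evaluate the formulas on the noiseless Gaussian example of [10], which has three hypotheses and three types. The pairs $(D_{\tau,\theta_2},D_{\tau,\theta_3})$ are $(0.005,0.005)$, $(0.02,0)$, and $(0,0.045)$, with three, four, and three agents, respectively. The maximum defining $D^\star$ is attained at $\nu=(0,9/13,4/13)$, which gives $D^\star\approx0.0138$. Table I lists the resulting exponents.

TABLE I: Optimal error exponents for the Gaussian types of [10]

| Pooling rule | Networks allowed | Optimal exponent |
|---|---|---|
| Geometric | the 10 agents | $0.02375$ |
| Geometric | 100 copies of each agent | $2.375$ |
| $\alpha=1/2$ | any size, $d=2$ | $\log2\approx0.693$ |
| $\alpha=0.9$ | any size, $d=2$ | $(\log2)/9\approx0.077$ |
| Arithmetic | any size, any degree | $D^\star/4\approx0.0035$ |

The original ten agents under the geometric rule attain almost seven times the exponent of the best arithmetic network of any size. The two intermediate entries would not change if all the divergences were scaled down by a common factor. These entries are suprema over finite networks, with the limit in time taken first.

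## V. Conclusions

We studied error exponent maximization for the arithmetic rule and for all power means between it and the geometric rule. The exponent is limited by the Perron vector and the entropy rate of the policy. Rings and de Bruijn networks yield the optimum over all networks of a given degree in the cases listed in Theorem 4. In the remaining cases, the two bounds differ only in the order of a minimum and a maximum, and the exact value is open. The optimum over undirected graphs of a given degree is also open.

## References

[1] A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games and Economic Behavior*, vol. 76, no. 1, pp. 210–225, 2012.

[2] X. Zhao and A. H. Sayed, "Learning over social networks via diffusion adaptation," in *Proc. Asilomar Conference on Signals, Systems and Computers*, 2012, pp. 709–713.

[3] A. Lalitha, T. Javidi, and A. D. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Transactions on Information Theory*, vol. 64, no. 9, pp. 6161–6179, 2018.

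[4] A. Nedić, A. Olshevsky, and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," *IEEE Transactions on Automatic Control*, vol. 62, no. 11, pp. 5538–5553, 2017.

[5] P. Molavi, A. Tahbaz-Salehi, and A. Jadbabaie, "A theory of non-Bayesian social learning," *Econometrica*, vol. 86, no. 2, pp. 445–490, 2018.

[6] G. Koliander, Y. El-Laham, P. M. Djurić, and F. Hlawatsch, "Fusion of probability density functions," *Proceedings of the IEEE*, vol. 110, no. 4, pp. 404–453, 2022.

[7] S. Oukaci, P. Rodríguez Farrés, and J. Cerquides, "Non-Bayesian social learning with heterogeneous and time-varying aggregation rules," arXiv:2610.13611, 2026.

[8] A. Jadbabaie, P. Molavi, and A. Tahbaz-Salehi, "Information heterogeneity and the speed of learning in social networks," *Columbia Business School Research Paper*, no. 13-28, 2013.

[9] M. Kayaalp, Y. İnan, E. Telatar, and A. H. Sayed, "On the arithmetic and geometric fusion of beliefs for distributed inference," *IEEE Transactions on Automatic Control*, vol. 69, no. 4, pp. 2265–2280, 2024.

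[10] P. Hu, M. Kayaalp, and A. H. Sayed, "Optimal combination policies for error exponent maximization in social learning," manuscript.

[11] F. Scala, M. Carpentiero, V. Matta, and A. H. Sayed, "Performance evaluation of social learning," arXiv:2606.09176, 2026.

[12] V. Bordignon, M. Kayaalp, V. Matta, and A. H. Sayed, "Social learning with non-Bayesian local updates," in *Proc. European Signal Processing Conference*, 2023.

[13] B. Huang and I-H. Wang, "On the price of decentralization in decentralized detection," arXiv:2409.00728, 2024.

[14] M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, "A fundamental limit in decentralized decision-making," arXiv:2609.07479, 2026.

[15] M. Harel, E. Mossel, P. Strack, and O. Tamuz, "Rational groupthink," *Quarterly Journal of Economics*, vol. 136, no. 1, pp. 621–668, 2021.

[16] W. Huang, P. Strack, and O. Tamuz, "Learning in repeated interactions on networks," *Econometrica*, vol. 92, no. 1, pp. 1–27, 2024.

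[17] F. Brandl, "The social learning barrier," arXiv:2504.12136, 2025.

[18] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Mathematica*, vol. 131, pp. 207–248, 1973.

[19] D. Buraczewski and S. Mentemeier, "Precise large deviation results for products of random matrices," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 52, no. 3, 2016.

[20] J.-P. Kahane and J. Peyrière, "Sur certaines martingales de Benoit Mandelbrot," *Advances in Mathematics*, vol. 22, pp. 131–145, 1976.

[21] F. Comets and V. Vargas, "Majorizing multiplicative cascades for directed polymers in random media," arXiv:math/0510525, 2005.

[22] J.-C. Delvenne, R. Carli, and S. Zampieri, "Optimal strategies in the average consensus problem," *Systems & Control Letters*, vol. 58, pp. 759–765, 2009.

[23] W. B. Johnson, G. Schechtman, and J. Zinn, "Best constants in moment inequalities for linear combinations of independent and exchangeable random variables," *Annals of Probability*, vol. 13, no. 1, pp. 234–253, 1985.

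[24] S. Nitinawarat, G. K. Atia, and V. V. Veeravalli, "Controlled sensing for multihypothesis testing," *IEEE Transactions on Automatic Control*, vol. 58, no. 10, pp. 2451–2464, 2013.
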